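# Worst-Case Complexity of the Relaxed Cutting Plane Method in Terms of the Dimension of the Index Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed cutting plane scheme of Wu, Fang, and Lin solves a linear semi-infinite program by adding any constraint that is violated by more than $\delta$. Suppose that there are $n\ge2$ variables, the objective is nonzero, the first linear program has a bounded feasible domain, and the data are Lipschitz on a $d$-dimensional index set, $d\ge2$. Write $n-2=q(d-1)+r$ with $0\le r<d-1$. We show that the scheme stops within $O(\delta^{-\gamma}\log^2(1/\delta))$ iterations, where $\gamma=d-(2d-2-r)/2^{q+1}$. No nondegeneracy is assumed. Examples with multiple optimal solutions show that $\gamma$ is the exact worst-case exponent for every $n$ and $d$. For data with Lipschitz gradients on a cube, the exact exponent is $\min\{n,d+1\}/2$.

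**Key Words:** Linear semi-infinite programming, cutting plane method, iteration complexity, covering numbers.

## 1 Introduction

Let $T$ be a compact metric space, and let $f=(f_1,\dots,f_n)$ and $g$ be continuous on $T$. We study the problem

$$(LSIP)\qquad \min\ c\cdot x\quad\text{s.t.}\quad f(t)\cdot x\ge g(t),\ \ \forall t\in T,\qquad x\ge0 .$$

For $T_k=\{t_1,\dots,t_k\}\subset T$, let $(LP_k)$ be the linear program obtained by replacing $T$ with $T_k$, and let $(DLP_k)$ be its dual. Given an optimal solution $x^k$ of $(LP_k)$, put

$$\phi_k(t)=f(t)\cdot x^k-g(t).$$

The classical cutting plane method takes $t_{k+1}$ to be a global minimizer of $\phi_k$. This is expensive when $T$ has high dimension, so Wu, Fang, and Lin (Ref. 1) accept any $t_{k+1}$ with $\phi_k(t_{k+1})<-\delta$. Their main result (Ref. 1, Theorem 2.3) is that this scheme is finite if, for some $\bar\delta>0$, the following hold in each iteration:

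(A1) $(LP_k)$ has a bounded feasible domain.

(A2) $(DLP_k)$ is nondegenerate.

(A3)–(A5) The positive dual variables, the reduced costs of the vanishing primal variables, and the determinant of an optimal basis are bounded away from zero by $\bar\delta$.

They give no bound on the number of iterations.

The compactness argument of Kelley (Ref. 2) and of Blankenship and Falk (Ref. 3) gives termination under (A1) alone. It has two standard quantitative forms. Packing the iterates gives $O(\delta^{-n})$ iterations (Refs. 4 and 5). Packing the points $t_k$ gives $O(\delta^{-d})$ iterations when the data are Lipschitz and $T$ has dimension $d$. Better rates are known in other settings. Oustry and Cerulli (Ref. 6) obtain the rate $O(1/k)$ for a strongly convex objective and cuts of guaranteed relative depth. Pirani (Ref. 7) obtains half the dimension as the exponent for gradient cuts of a twice differentiable convex function. Neither result covers a linear objective with arbitrary $\delta$-violated cuts.

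In this paper, we determine how $n$ and $d$ act together. For $n\ge2$ and real $d>1$, write $n-2=q(d-1)+r$, with $q$ an integer and $0\le r<d-1$, and define

$$\gamma(n,d)=d-\frac{2(d-1)-r}{2^{q+1}}=1+(d-1)(1-2^{-q})+r\,2^{-q-1}.\tag{1}$$

Then $\gamma<d$ and $\gamma\le n/2$, and the second inequality is strict when $d<n-1$. Table 1 lists some values, to be compared with the packing exponent $\min\{n,d\}$.

Table 1: The exponent $\gamma(n,d)$

| | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n=8$ |
|---|---|---|---|---|---|
| $d=2$ | 3/2 | 7/4 | 15/8 | 31/16 | 127/64 |
| $d=3$ | 3/2 | 2 | 9/4 | 5/2 | 11/4 |
| $d=4$ | 3/2 | 2 | 5/2 | 11/4 | 13/4 |

In Section 2, we prove the bound $O(\delta^{-\gamma}\log^2(1/\delta))$ for $c\ne0$, under (A1) and a covering condition that expresses the dimension $d$. We also prove the bound $O(\delta^{-(d+1)/2})$ for smooth data on a convex index set. Section 3 shows that, for integer $d$, the resulting exponents are attained by degenerate problems. Section 4 explains why the bounds do not survive the dropping of constraints, and Section 5 concludes the paper.

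The proofs borrow two ideas from the approximation of convex bodies. One is to label a cut by a point plus a normal vector, as do Dudley (Ref. 8) and Bronshtein and Ivanov (Ref. 9). The other is to pair a cap with its polar, as do Arya, da Fonseca, and Mount (Ref. 10). Our additional step is to measure one and the same cap at $q+1$ resolutions of the index set. A cap cannot be small at all of them.

## 2 Relaxed Approach

For a given $\delta>0$, the scheme of Ref. 1 is as follows.

**Step 1:** Pick $t_1\in T$, and let $k=1$ and $T_1=\{t_1\}$.

**Step 2:** Compute an optimal solution $x^k$ of $(LP_k)$.

**Step 3:** If $\phi_k\ge-\delta$ on $T$, stop. Otherwise pick any $t_{k+1}$ with $\phi_k(t_{k+1})<-\delta$, and let $T_{k+1}=T_k\cup\{t_{k+1}\}$.

**Step 4:** Increase $k$ by one and return to Step 2.

The scheme also stops if $(LP_k)$ is infeasible. Suppose that it adds a cut in each of the iterations $k=1,\dots,N$. We shall bound $N$.

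All norms are Euclidean. Under (A1), there is a $D>0$ such that $\|x\|\le D$ on the feasible domain of $(LP_1)$. Let $\kappa(t)=(Df(t),g(t))\in\mathbb R^{n+1}$, and choose $\Lambda\ge2\delta$ with $\|\kappa(t)\|\le\Lambda$ on $T$. The dimension enters through the following condition.

(B) For each $\rho\in(0,1]$, the set $\kappa(T)$ can be covered by at most $A\rho^{-d}$ sets of diameter at most $\Lambda\rho$.

Note that (B) holds, for some $A$, if $T\subset\mathbb R^d$ and $f,g$ are Lipschitz. It holds with $d=m/\alpha$ for $\alpha$-Hölder data on $T\subset\mathbb R^m$. It always holds with $d=n+1$, so it excludes no problem.

Through the proof of Theorem 2.3, assume (A1), (B), $n\ge2$, and $c\ne0$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $n$. After scaling, we may take $D=\Lambda=1$, so that $\delta\le1/2$. Use orthonormal coordinates $x=(z,y)\in\mathbb R\times\mathbb R^{n-1}$, with the $z$-axis along $c$. The $z$-coordinates $z_k$ of the iterates are nondecreasing.

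Let $\Omega=\{x:\|x\|\le2\}$, and define

$$a_k=f(t_{k+1}),\qquad \ell_k(x)=a_k\cdot x-g(t_{k+1}),\qquad v_k(x)=\delta+\ell_k(x^k)-\ell_k(x).$$

Then $v_k(x^k)=\delta$, and $v_j(x^k)\le0$ for $j<k$. Put

$$F_k=\max\{0,\,2v_1,\dots,2v_{k-1},\,2v_k-2\delta\},\qquad Y_k=\{x\in\Omega: F_k(x)\le v_k(x)-\delta/2\}.$$

We call $Y_k$ the cap of iteration $k$. The function $F_k-v_k$ is convex and 3-Lipschitz, and it equals $-\delta$ at $x^k$. Hence $Y_k$ is a convex body that contains the ball of radius $\delta/6$ about $x^k$. The first and last entries of $F_k$ give

$$\delta/2\le v_k\le3\delta/2\quad\text{on }Y_k.\tag{2}$$

Our first result allows a cut to be tilted by any affine function that is small on its cap.

**Theorem 2.1:** Let $j<k$, and let $\omega$ be affine with $|\omega|\le\delta/16$ on $Y_j$. Then

$$v_j+\omega+\delta/4\le v_k\quad\text{on }Y_k .$$

**Proof:** Let $G=F_j-v_j$. We claim that

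$$\omega-\delta/4\le\max\{0,G\}\quad\text{on }\Omega.\tag{3}$$

This is clear on $Y_j$. Any $x\in\Omega\setminus Y_j$ can be written as $x^j+\tau(x'-x^j)$, with $\tau>1$, $x'\in Y_j$, and $G(x')=-\delta/2$. Since $G(x^j)=-\delta$, convexity gives $G(x)\ge(\tau-2)\delta/2$. Also,

$$\omega(x)=\omega(x')+(\tau-1)\big(\omega(x')-\omega(x^j)\big)\le\tau\delta/8 .$$

Thus $\omega(x)-\delta/4\le(\tau-2)\delta/8\le\max\{0,G(x)\}$, which proves (3). On $Y_k$, we now have

$$v_j+\omega-\delta/4\le\max\{v_j,F_j\}\le F_k\le v_k-\delta/2 .\qquad\square$$

We next use the monotonicity of $z_k$ to pass from the caps to slices of them.

Let $J_k$ be the projection of $Y_k$ on the $z$-axis. This interval contains $z_k$, and its length lies in $[\delta/3,4]$. Let $a_k'$ be the $y$-part of $a_k$. Choose powers of two $\zeta$ and $\theta$ such that

$$\zeta\le|J_k|<2\zeta,\qquad \theta\le\max\{\delta,\|a'_k\|\}<2\theta .$$

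Choose an integer $\nu$ with $|\nu|\le2$ such that $\tilde z_k=z_k+\nu\zeta/2$ is within $\zeta/4$ of the midpoint of $J_k$. Then $\tilde z_k$ is at distance at least $|J_k|/4$ from both ends of $J_k$. The iterations with a common triple $(\zeta,\theta,\nu)$ form a *class*. There are $O(\log^2(1/\delta))$ classes, and $\tilde z_k$ is nondecreasing within each class.

The slice $S_k=\{y:(\tilde z_k,y)\in Y_k\}$ is a convex body in $\mathbb R^{n-1}$. By John's theorem (Ref. 11), there is an ellipsoid $E_k$ centered at the origin such that a translate of $S_k$ lies between $E_k$ and $nE_k$. Let its semi-axes be

$$b_{k,1}\le\dots\le b_{k,n-1}\le2 .$$

By (2), $2b_{k,1}\|a_k'\|\le\delta$. Together with $b_{k,1}\le2$, this gives

$$b_{k,1}\le2\delta/\theta.\tag{4}$$

Let $U_k=\frac{\delta}{128n}E_k^\circ$, where $E_k^\circ$ is the polar ellipsoid. For $u\in U_k$, the function $u\cdot y$ varies by at most $\delta/64$ on $S_k$.

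Take points $p^-,p^+\in Y_k$ over the two ends of $J_k$. The segment between them meets the slice at a point $(\tilde z_k,y_k^0)$. For each $u$, there is a unique number $\beta_k(u)$, linear in $u$, such that

$$\omega(z,y)=\beta_k(u)(z-\tilde z_k)+u\cdot(y-y^0_k)$$

vanishes on this segment. Join any $x\in Y_k$ to whichever of $p^\pm$ lies on the other side of the slice. The joining segment meets the slice at a convex combination that gives $x$ weight at least $1/4$. Therefore $|\omega|\le4\cdot\delta/64=\delta/16$ on $Y_k$ whenever $u\in U_k$.

Let $U_k^+=\{u\in U_k:\beta_k(u)\ge0\}$. If $j<k$ belong to the same class, then $\tilde z_k\ge\tilde z_j$, and Theorem 2.1 yields

$$v_j(\tilde z_k,y)+u\cdot(y-y_j^0)+\delta/4\le v_k(\tilde z_k,y),\qquad\forall y\in S_k,\ u\in U_j^+.\tag{5}$$

For $\varepsilon,b>0$, define

$$\psi_\varepsilon(b)=\max\{b,\ \min\{1,\varepsilon/b\}\}.$$

The following result counts the iterations at one resolution $\rho$.

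**Theorem 2.2:** For each class $\mathcal C$ and each $\rho\in[\delta,1]$,

$$\sum_{k\in\mathcal C}\ \prod_{i=2}^{n-1}\psi_{\delta/\rho}(b_{k,i})\ \lesssim\ A\,\rho^{1-d}/\delta .$$

**Proof:** By (B), we can partition $\mathcal C$ into at most $A\rho^{-d}$ parts, in each of which the vectors $\kappa(t_{k+1})$ are within $\rho$ of one another. Let $j$ be the first index of a part and $k$ a later one. Since $\ell_j(x^k)\ge0$, we have $-2\rho\le\ell_k(x^k)\le0$.

Split each part into two groups, its first index and the rest. For any $j,k$ in one group, it follows that

$$\|a_j-a_k\|\le\rho,\qquad |v_j-v_k|\le5\rho\ \text{ on }\Omega.\tag{6}$$

It suffices to show that the sum over one group is $\lesssim\rho/\delta$.

Fix a group and one of its members $k_0$. Let $\sigma=\min\{\rho,\theta\}$. For $k$ in the group, define

$$h_k(y)=(v_k-v_{k_0})(\tilde z_k,y)+\rho\tilde z_k .$$

This function is affine, and $|h_k|\le7\rho$ on $S_k$. Its gradient $g_k=a'_{k_0}-a'_k$ has norm at most $4\sigma$. By (6), $(v_j-v_{k_0})(z,y)+\rho z$ is nondecreasing in $z$. Hence (5) gives, for $j<k$ in the group,

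$$h_j(y)+u\cdot(y-y^0_j)+\delta/4\le h_k(y),\qquad\forall y\in S_k,\ u\in U_j^+.\tag{7}$$

Consider the sets

$$W_k=\{y+(g_k+u)/\sigma:\ y\in S_k,\ u\in U_k^+,\ \|u\|\le\sigma\},$$

all of which lie in the ball of radius 7. Fix a point $w$. For each $k$ with $w\in W_k$, choose a pair $(y,u)$ that represents $w$, and put

$$m_k=h_k(y)+\tfrac\sigma2\|w-y\|^2 .$$

Then $|m_k|\le20\rho$. Suppose that $w\in W_j\cap W_k$ with $j<k$, and let the two pairs be $(y,u)$ and $(y',u')$. The convex function

$$Q(\eta)=h_j(\eta)+u\cdot(\eta-y_j^0)+\tfrac\sigma2\|w-\eta\|^2$$

has zero gradient at $\eta=y$. By (7),

$$m_k\ge Q(y')+\delta/4\ge Q(y)+\delta/4\ge m_j-\delta/64+\delta/4 .$$

Thus each $w$ belongs to $\lesssim\rho/\delta$ of the sets $W_k$, and

$$\sum_k\operatorname{vol}W_k\lesssim\rho/\delta.\tag{8}$$

It remains to bound $\operatorname{vol}W_k$ from below. Let $V=\{u/\sigma:u\in U_k,\ \|u\|\le\sigma\}$, and let $V^+$ be the half of $V$ on which $\beta_k\ge0$. The set $W_k$ contains a translate of $E_k+V^+$. The set $E_k+V^+$ and its reflection in the origin cover $E_k+V$. The convex set $E_k+V$ contains, along the $i$th axis of $E_k$, a symmetric segment of half-length

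$$\max\Big\{b_{k,i},\ \min\Big\{1,\frac{\delta}{128n\,\sigma b_{k,i}}\Big\}\Big\}.$$

For $i=1$, this is $\gtrsim1$, by (4) and $\sigma\le\theta$. For $i\ge2$, it is $\gtrsim\psi_{\delta/\rho}(b_{k,i})$, because $\sigma\le\rho$. Hence

$$\operatorname{vol}W_k\gtrsim\prod_{i=2}^{n-1}\psi_{\delta/\rho}(b_{k,i}),$$

and (8) completes the proof. $\square$

The semi-axes $b_{k,i}$ do not depend on $\rho$. We can therefore combine several resolutions, and this gives the main result.

**Theorem 2.3:** Let $n\ge2$ and $c\ne0$. Assume (A1), and assume (B) with $d>1$. Let $R=\Lambda/\delta\ge2$. Then, for all choices made in Steps 2 and 3, the scheme terminates after adding at most

$$C_n\,A\,R^{\gamma(n,d)}\log^2R$$

cuts, where $C_n$ depends only on $n$.

**Proof:** In the scaled problem, $\delta=1/R$. With $q$ as in (1), let

$$\varepsilon_j=\delta^{2^{-j}},\qquad\rho_j=\delta/\varepsilon_j\in[\delta,1],\qquad j=0,\dots,q .$$

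Take the weights $\lambda_0=2^{-q}$ and $\lambda_j=2^{j-q-1}$ for $1\le j\le q$. They satisfy

$$\sum_{j<i}\lambda_j=2^{i-q-1}\quad(1\le i\le q+1),\qquad\sum_{j=0}^q\lambda_j2^{-j}=(q+2)2^{-q-1}.\tag{9}$$

In particular, their sum is one. We claim that

$$\prod_{j=0}^q\psi_{\varepsilon_j}(b)^{\lambda_j}\ge\delta^{2^{-q-1}},\qquad\forall b>0.\tag{10}$$

This is clear for $b\ge1$. For $b=\delta^p$ with $p>0$, the left side is $\delta^{\Phi(p)}$, where

$$\Phi(p)=\sum_{j=0}^q\lambda_j\min\{p,\ \max\{0,2^{-j}-p\}\}.$$

The function $\Phi$ is piecewise linear. It vanishes at $0$ and on $[1,\infty)$, and its breakpoints in $(0,1)$ are among the numbers $2^{-i}$, $1\le i\le q+1$. At $p=2^{-i}$, the $j$th minimum is $2^{-i}$ if $j<i$, and zero otherwise. By (9), $\Phi(2^{-i})=2^{-q-1}$. Hence $\Phi\le2^{-q-1}$, and (10) follows.

For a class $\mathcal C$, we apply (10), Hölder's inequality, and Theorem 2.2 in turn:

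$$|\mathcal C|\,\delta^{(n-2)2^{-q-1}}\le\sum_{k\in\mathcal C}\prod_{j=0}^q\Big(\prod_{i=2}^{n-1}\psi_{\varepsilon_j}(b_{k,i})\Big)^{\lambda_j}\lesssim\prod_{j=0}^q\big(A\rho_j^{1-d}/\delta\big)^{\lambda_j}.$$

By (9), this gives $|\mathcal C|\lesssim AR^{e}$, where

$$e=1+(d-1)\Big(1-\frac{q+2}{2^{q+1}}\Big)+\frac{n-2}{2^{q+1}}=\gamma(n,d).$$

Summing over the $O(\log^2R)$ classes bounds $N$, so the scheme terminates. $\square$

Note that (A2)–(A5) were not used, and that the optimality of $x^k$ entered only through the monotonicity of $c\cdot x^k$.

As $n$ grows, $\gamma(n,d)$ increases to $d$. For smooth data, the exponent stops growing at $n=d+1$.

**Theorem 2.4:** Let $T\subset\mathbb R^d$ be convex with diameter at most one. Suppose that, for some $M\ge\delta$, each $\nabla\phi_k$ is bounded by $M$ and $M$-Lipschitz on $T$. Then the scheme terminates after adding at most $C_d(M/\delta)^{(d+1)/2}$ cuts, where $C_d$ depends only on $d$.

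**Proof:** Scale so that $M=1$. Fix $k$, and let $t=t_{k+1}$ and $\xi=\nabla\phi_k(t)$. For $j\le k$ and $\Delta=t_j-t$, we have

$$0\le\phi_k(t_j)\le-\delta+\xi\cdot\Delta+\|\Delta\|^2/2 .$$

Let $w=t-\lambda\xi+e$, where $1/4\le\lambda\le1/2$ and $\|e\|^2\le\delta/8$. Then

$$\|t_j-w\|^2-\|t-w\|^2=\|\Delta\|^2+2\lambda\xi\cdot\Delta-2e\cdot\Delta\ge\frac\delta2+\frac{\|\Delta\|^2}2-2\|e\|\|\Delta\|\ge\frac\delta4 .$$

Put $s=\|\xi\|+\sqrt\delta$. Since $\|t-w\|\le s$, we obtain

$$\operatorname{dist}(w,T_k)-\operatorname{dist}(w,T_{k+1})\ge\delta/(10s).$$

The points $w$ fill a tube of volume at least $c_d\,s\,\delta^{(d-1)/2}$, with $c_d>0$, inside the ball of radius 2 about $t_1$. The integral of $\operatorname{dist}(\cdot,T_k)$ over that ball therefore drops by at least $c_d\delta^{(d+1)/2}/10$ in each iteration. This integral is nonnegative, and its initial value depends only on $d$. $\square$

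Note that such an $M$ exists whenever (A1) holds and $f,g$ have Lipschitz gradients.

## 3 Worst-Case Examples

In this section, $T=[0,1]^d$ with an integer $d\ge2$. A family of problems indexed by $\delta$ is called *uniformly Lipschitz* if $D$, the size of the data, and their Lipschitz constants are bounded independently of $\delta$. In this case, $A$ and $\Lambda$ can be taken independent of $\delta$. The family is *uniformly smooth* if, in addition, the gradients of the data have uniformly bounded Lipschitz constants.

Let $q$ and $r$ be as in (1), and let $H=K^{2^{q+1}}$ for an integer $K\ge2$. Arrange $n-2$ variables $y_l$ in $d-1$ chains, of which $r$ have length $q+1$ and the others have length $q$. If $y_l$ is the $i$th variable of its chain, put $P_l=H^{2^{-i}}$. By (1),

$$\prod_lP_l=H^{\gamma-1}.$$

For $h\in[0,H]$ and integer vectors $m$ with $1\le m_l\le P_l$, define an affine function and a point in the variables $(v,y)$:

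$$\ell_{h,m}(v,y)=v-\frac1H\Big(h+2\sum_l(2P_lm_ly_l-m_l^2)\Big),\qquad p_{h,m}=\Big(\frac{h+2\|m\|^2}{H},\ \Big(\frac{m_l}{P_l}\Big)_l\Big).$$

Since $P_l^2\le H$, all coefficients and all points are bounded independently of $H$. A direct computation gives

$$\ell_{h',m'}(p_{h,m})=\big(h-h'+2\|m-m'\|^2\big)/H.\tag{11}$$

These constraints fit into a uniformly Lipschitz family on $T$. To see this, take one chain and number its variables $1,2,\dots$. List the values of its part of $m$ in lexicographic order, and join the corresponding coefficient vectors by segments. A step that increases $m_i$ by one and resets the later entries has length $O(P_i/H)$, because $P_{i+1}^2=P_i$. There are at most $P_1\cdots P_i=H/P_i$ such steps. The whole path therefore has length bounded independently of $H$. Traverse it at constant speed with one coordinate of $t$. The chains use $d-1$ coordinates in this way, and we let the last coordinate be $h/H$.

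If $n\le d+1$, each chain has at most one variable. We can then take $m_l/P_l$ itself as a coordinate of $t$. The data become quadratic polynomials that do not depend on $H$.

A fixed number of such families can be placed on a single cube. Reparametrize them smoothly onto disjoint slabs in the last coordinate, and interpolate with a smooth partition of unity. This preserves the uniform bounds and adds only convex combinations of constraints. We always include the constraint $\sum_jx_j\le C$, with $C$ a large constant, and start the scheme with it. Then (A1) holds, and the problem has a strictly feasible point, obtained by taking $v$ large.

**Theorem 3.1:** Let $n,d\ge2$ be integers. There is a $c_0>0$ such that the following hold for all small $\delta$.

(i) On a uniformly Lipschitz family of feasible problems with $c\neq0$ and (A1), the scheme can add at least $c_0\delta^{-\gamma(n,d)}$ cuts.

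(ii) On a uniformly smooth family of such problems, it can add at least $c_0\delta^{-\min\{n,d+1\}/2}$ cuts.

In both cases, each $x^k$ can be taken to be a basic optimal solution.

**Proof:** Use the variables $(z,v,y)$, and minimize $z$. Take the largest admissible $H\le1/(2\delta)$. Order the constraints $\ell_{h,m}\ge0$, $h=1,\dots,H$, by increasing $h$, with any order of $m$ for each $h$.

When it is the turn of $(h,m)$, the point $(0,p_{h-1,m})$ satisfies all earlier constraints, by (11). It is optimal, and it violates $\ell_{h,m}\ge0$ by $1/H>\delta$. A vertex of the optimal face that minimizes $\ell_{h,m}$ violates it at least as much. The scheme can thus add all $H^{\gamma}$ constraints, which proves (i).

For (ii), apply the construction with $n'=\min\{n,d+1\}$ variables and leave the others idle. The family is uniformly smooth, and $\gamma(n',d)=n'/2$. $\square$

Hence the exponent in Theorem 2.3 is exact for integer $d$. For smooth data, Theorems 2.3, 2.4, and 3.1 give the exact exponent $\min\{n,d+1\}/2$.

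Like Nemirovski's example for Kelley's method (see Ref. 12, Section 3.3), these runs exploit ties among optimal solutions. With more variables, the ties can be removed at an arbitrarily small cost in the exponent. We use small tilts, in the spirit of Klee and Minty (Ref. 13).

**Theorem 3.2:** Let $d\ge2$ be an integer, and let $\eta>0$. For some $n$, there is a uniformly Lipschitz family of feasible problems on which, for all small $\delta$, the scheme can perform at least $\delta^{-d+\eta}$ iterations that satisfy (A1)–(A5), with $\bar\delta$ depending on $\delta$. The same holds for a uniformly smooth family, with $\delta^{-(d+1)/2+\eta}$ iterations.

**Proof:** Fix $n_0\ge3$ and $L\ge1$, and let $\gamma=\gamma(n_0,d)>1$. Use $L$ separate blocks of variables $(v,y)\in\mathbb R^{n_0-1}$, one for each level $i=1,\dots,L$.

Let $N_0=1$. At level $i$, let $H_i$ be the least admissible $H$ with $H^\gamma\ge N_{i-1}$, and let $k_i=\lfloor1/(4\delta H_i)\rfloor$. For each of the first $N_{i-1}$ pairs $(h,m)$, in the order of the preceding proof, form the string of parallel cuts

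$$\ell_{h-1+j/k_i,\,m},\qquad j=1,\dots,k_i,$$

in block $i$. This gives $N_i=N_{i-1}k_i$ cuts. By induction, $N_i$ has order $\delta^{-e_i}$, where

$$e_i=1+(1-1/\gamma)e_{i-1}=\gamma\big(1-(1-1/\gamma)^i\big).$$

In particular, $e_i<\gamma$, so each $k_i$ is positive for small $\delta$.

By (11), each cut has two useful points in its block. At $p_{h-1+j/k_i,m}$, it vanishes. At $p_{h-1+(j-1/2)/k_i,m}$, it is at most $-2\delta$. At both points, all earlier cuts of its level are positive.

Declare the $s$th string of level $i+1$ to be the children of the $s$th cut of level $i$. Order all cuts depth first, with each cut before its children. Let $c$ be the common gradient of the cuts of level 1. For small $\epsilon>0$, replace each cut $\ell$ that has children by $\ell^\epsilon(x)=\ell(x)-\epsilon\,a\cdot x$, where $a$ is the common gradient of its unperturbed children. At level $L$, let $\ell^\epsilon=\ell$.

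Consider the turn of a cut $\ell_{(i)}$ of level $i$, with ancestors $\ell_{(1)},\dots,\ell_{(i-1)}$. Each ancestor is the latest cut added at its level. The gradients telescope, so

$$c\cdot x=\sum_{s<i}\epsilon^{s-1}\ell^\epsilon_{(s)}(x)+\epsilon^{i-1}\ell_{(i)}(x)+\text{const}.\tag{12}$$

Form a point $p$ as follows. In each block $s<i$, take the point where $\ell_{(s)}$ vanishes. In block $i$, take the point where $\ell_{(i)}\le-2\delta$. In later blocks, take a strictly feasible point. Then change the $v$-coordinates of blocks $i-1,\dots,1$, in this order, by $O(\epsilon)$ so that $\ell^\epsilon_{(s)}(p)=0$ for all $s<i$. For small $\epsilon$, the point $p$ is feasible for the current linear program.

By (12), every optimal solution $x$ of that program satisfies $\ell_{(i)}(x)\le\ell_{(i)}(p)\le-2\delta$. Hence $\ell_{(i)}^\epsilon(x)<-\delta$ for small $\epsilon$. There are finitely many cuts, so one $\epsilon$ works for all of them.

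These linear programs have bounded feasible domains with interior points. The strict violations therefore persist under small changes of $c$ and of the right-hand sides. A generic change makes all the programs and their duals nondegenerate. Since there are finitely many of them, (A2)–(A5) then hold for some $\bar\delta>0$. All changes to the constraints are arbitrarily small and are made at finitely many points of $T$. They extend to $T$ by smooth bump functions, preserving the uniform bounds and strict feasibility.

Finally, take $n_0$ large in the Lipschitz case and $n_0=d+1$ in the smooth case. Then take $L$ large. $\square$

## 4 Explicit Algorithm

Ref. 1 also gives an explicit algorithm. Before adding a cut, it discards every cut whose dual variable is zero, while keeping $x\ge0$. Its termination is asserted there for bounded iterates, under (A2)–(A5). The bounds of Section 2 do not carry over, because boundedness alone no longer ensures termination.

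Let $n=3$ and $c=(1,1,1)$, and read the subscripts of $x$ modulo 3. Put $b_k=2-2^{-k}$ and $r_k=(b_k/b_{k+1})^{1/2}<1$. Let $T$ index the constraints

$$x_k+r_kx_{k+1}\ge b_k,\qquad k=1,2,\dots,$$

together with their three limits. Condition (B) then holds for every $d>0$.

With constraint $k+1$ alone, the unique optimal solution has $x_{k+1}=b_{k+1}$ and the other two variables zero. This point satisfies constraint $k$ strictly, since $r_kb_{k+1}>b_k$. It violates constraint $k+2$ by $b_{k+2}>1$. For $\delta\le1$, the algorithm can therefore drop constraint $k$, add constraint $k+2$, and continue forever. The iterates are bounded, and every linear program has a unique solution. Assumption (A4) fails here, since the reduced costs $1-r_k$ tend to zero.

## 5 Concluding Remarks

We have replaced the finite termination theorem for the relaxed cutting plane scheme by an iteration bound that needs no nondegeneracy. For Lipschitz data on a cube of dimension $d\ge2$, a nonzero objective, and a bounded first linear program, the worst-case exponent is exactly $\gamma(n,d)$. When the data have Lipschitz gradients, it is exactly $\min\{n,d+1\}/2$. Assumptions (A2)–(A5) do not lower the supremum of either exponent over $n$.

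We have not determined the exact exponent under (A2)–(A5) for a fixed $n$, or for noninteger $d$, or for smoothness between the two cases treated. We also do not know how much of the factor $\log^2R$ in Theorem 2.3 is necessary.
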